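\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathcal{Z}}

\title{Treewidth Governs the Message Size of Superlinearly Convergent Asynchronous Network Newton Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents in a network can minimize a penalized sum of strongly convex costs asynchronously, at a linear rate, with one number per message. We ask how large the messages must be for a superlinear rate. For methods whose update rules are time invariant and differentiable at the solution, the answer is governed by treewidth. On every network of treewidth $w$ and maximum degree $\Delta$, we give a totally asynchronous Newton method that converges at a quadratic rate from any initial state, with messages of $O((\Delta w)^6)$ numbers regardless of the number of agents. Conversely, on every planar network a superlinear rate requires messages of $\Omega(w/\Delta)$ numbers, however much local memory and computation are available. Hence a class of bounded degree networks that is closed under removing agents admits superlinear convergence with bounded messages if and only if it has bounded treewidth. On the square grid with $n$ agents, the required size is $\Theta(\sqrt n)$.
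\end{abstract}

\section{Introduction}
Many estimation and learning tasks on networks amount to minimizing a sum of private convex costs plus a penalty on disagreement between neighbors. In a large network the agents have no common clock. Each wakes up at irregular times, reads what its neighbors last sent, and applies a fixed local rule. Gradient methods of this kind converge linearly, and second derivatives are brought in with the hope of a superlinear rate. In this paper we study on which networks such a rate is possible with messages of bounded size.

The network Newton method \cite{mlr} truncates a series for the inverse Hessian. Mansoori and Wei \cite{mw17,mw20} made it asynchronous, with the aim of superlinear convergence. These works prove a quadratic decrease on a bounded interval of iterations, after which the guarantee is linear, as noted in \cite{zyb}. Asymptotically superlinear rates have been obtained, for this problem or for exact consensus, by flooding the network in each iteration \cite{zyb}, by inner communication loops of increasing accuracy \cite{xu,hu}, or with a master node \cite{soori}. The recent single-loop message passing method of \cite{dms} has a linear rate on graphs with cycles. Lower bounds such as \cite{tl,as} concern the total number of bits or rounds needed to reach a given accuracy. They do not say whether a better local rule could be superlinear with small messages.

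We answer this question for rules that are time invariant and differentiable at the solution, a class that contains the network Newton methods. Superlinear convergence forces the number of reals crossing each cut in one iteration to be at least the rank, across that cut, of the \emph{entrywise square} of the inverse Hessian (Theorem \ref{thm:cut}). This rank can be quadratic in the size of the cut. Below this threshold, and for semialgebraic rules, no order of activation gives a superlinear guarantee (Theorem \ref{thm:all}). In the other direction, we construct a quadratically convergent asynchronous method whose message size depends only on the degree and the treewidth. Together these results give the characterization in Theorem \ref{thm:main}.

Our lower bound starts from the rectangle argument for real-valued messages \cite{mr,abelson}, which Luo and Tsitsiklis \cite{lt} developed for protocols that compute an algebraic function in finitely many steps. That argument alone is not enough here, since the number of rounds is unlimited and one number per link already determines the exact minimizer. We apply it to the linearization of the method and combine it with a theorem of Rosenlicht \cite{ros}. The rank estimate uses discrete harmonic functions of the kind introduced by Curtis and Morrow \cite{cm}. Our algorithm combines sparse Gaussian elimination \cite{george} with maximum norm contraction \cite{bt}. The routing that makes its message size independent of $n$ adapts the two-stage decomposition and the load halving idea of Boja\'nczyk and Pilipczuk \cite{bp}.

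Section II states the problem and the class of methods. Section III describes the algorithm. Section IV proves the upper and lower bounds. Section V treats grids and exact consensus, and Section VI concludes.

\noindent\textbf{Basic Notation and Notions:}
We write $P'$ for the transpose of a matrix, $P_{AB}$ for a submatrix, and $\circ$ for the entrywise product. For a vertex set $S$, $\partial S$ is the set of edges with exactly one end in $S$. A tree decomposition is a tree of vertex sets, called bags, such that each edge lies in a bag and the bags containing any one vertex form a nonempty subtree. The treewidth is the least possible size of the largest bag, minus one. The constants in $O$, $\Omega$ and $\Theta$ bounds are absolute.

\section{Problem Formulation}
Let $\G=(V,E)$ be a connected graph on $n\ge2$ agents, with maximum degree $\Delta$, treewidth $w$ and neighbor sets $\mathcal N_i$. As in \cite{mw17}, the agents seek the minimizer $x^*$ of
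\begin{equation}\label{eq:F}
F(x)=\frac12x'(I-W)x+\alpha\sum_{i=1}^nf_i(x_i),\qquad x\in\R^n .
\end{equation}
Here $\alpha>0$, and only agent $i$ knows $f_i$. The matrix $W$ is symmetric and nonnegative with row sums $1$. For $i\ne j$, we have $W_{ij}>0$ exactly when $ij\in E$.

\begin{assumption}[Costs]\label{as:f}
There are constants $0<m<M$ and $L>0$ such that $m\le f_i''\le M$ and $f_i''$ is $L$-Lipschitz for all $i$.
\end{assumption}

\begin{definition}
In an \emph{asynchronous method}, agent $i$ keeps a state $z_i$ of any finite dimension. One coordinate of $z_i$ is its estimate $x_i$. For each neighbor $j$, a fixed list $z_{i\to j}$ of coordinates is its message to $j$. When active, the agent applies a rule
\begin{equation}\label{eq:rule}
z_i\leftarrow T_i\big(z_i,(z_{j\to i})_{j\in\mathcal N_i};f_i\big).
\end{equation}
The rules may depend on $\G,W,\alpha,m,M,L$. The \emph{message size} is the length of the longest message.
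\end{definition}

\begin{assumption}[Total Asynchrony]\label{as:t}
Every agent is active at infinitely many times $t=0,1,\dots$. An agent active at time $t$ reads from each neighbor the whole message that the neighbor held at some time $\tau\le t$, and $\tau\to\infty$ as $t\to\infty$.
\end{assumption}

We measure time in \emph{epochs}. Let $t_0=0$, and let $t_{k+1}$ be the first time from which every state held and every message read was written by an activation at time $t_k$ or later. With identical Poisson clocks and no delays, epochs are independent and contain $O(n\log n)$ activations on average. Our rates hold along each sample path. No superlinear rate can hold in expectation, since agent $i$ misses the first $t$ activations with probability $(1-1/n)^t$, and so $\mathbb E|x_i(t)-x_i^*|\ge(1-1/n)^t|x_i(0)-x_i^*|$.

The lower bounds use only the quadratic costs $f_i(x)=\frac12h_ix^2-c_ix$. For the \emph{data} $\theta=(h,c)$ we have
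\[
H=I-W+\alpha\,\mathrm{diag}(h),\qquad x^*(\theta)=\alpha H^{-1}c .
\]
They also apply to methods with several communication rounds per iteration, which we now define.

\begin{definition}
An \emph{iteration} is a fixed finite sequence of steps. In each step some agents apply rules of the form \eqref{eq:rule}, and the rules and messages may differ between steps. We write $\Psi(z,\theta)$ for the resulting map on the joint state, and $x=Cz$ for the estimates. The \emph{traffic} $\beta(A)$ of a set $A\subset V$ is the number of reals read across $\partial A$, in both directions, during one iteration.
\end{definition}

One outer iteration of \cite{mlr} is an example. Another is the \emph{sweep} of an asynchronous method, which activates the agents $1,\dots,n$ in turn without delays. With message size $s$, the sweep has $\beta(A)\le2s|\partial A|$.

\begin{definition}\label{def:reg}
An iteration is \emph{regular} if there are a nonempty open set $\mathcal D\subset(m,M)^n\times\R^n$, an affine space $\Z$ of joint states that $\Psi(\cdot,\theta)$ maps into itself, and a continuous map $z^*:\mathcal D\to\Z$, such that for all $\theta\in\mathcal D$:
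\begin{enumerate}
\item $z^*(\theta)$ is a fixed point of $\Psi(\cdot,\theta)$, and $Cz^*(\theta)=x^*(\theta)$;
\item each rule is $C^1$ in its state, messages and data, near the values that they take in the run from $z^*(\theta)$;
\item the Jacobian $J$ of $\Psi(\cdot,\theta)$ at $z^*(\theta)$, restricted to the direction space $\Z_0$ of $\Z$, has spectral radius less than $1$.
\end{enumerate}
It is \emph{superlinear} if, for every $\theta\in\mathcal D$ and all initial states in $\Z$ close enough to $z^*(\theta)$, the estimates after $t$ iterations satisfy $\|x(t)-x^*\|^{1/t}\to0$.
\end{definition}

A regular iteration is thus a differentiable one whose state converges locally at a linear rate. Usually $\Z$ is the whole state space. A smaller $\Z$ allows for conservation laws such as that of gradient tracking. Only the estimates are required to converge superlinearly.

We denote by $s^*(\G)$ the least message size of an asynchronous method whose sweep is regular and superlinear. Our bounds on $s^*(\G)$ hold for every choice of $W$ and $\alpha$.

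\section{Asynchronous Elimination Newton Method}
A Newton direction assembled from quantities of different ages generally has an error of first order. We avoid this by letting the agents exchange linear equations that $x^*$ satisfies up to second order. Such equations can be combined whatever their ages.

\subsection{Background on Elimination}
An \emph{equation for $x_i$} has the form
\begin{equation}\label{eq:eq}
x_i=p_0+\sum_{j\in S}p_jx_j,\qquad i\notin S,\qquad\sum_{j\in S}|p_j|<1 .
\end{equation}
The set $S$ is fixed in advance, so the equation is stored as $|S|+1$ reals. It is \emph{constant} if $S=\emptyset$. Linearizing the $i$th optimality condition of \eqref{eq:F} at a point $\xi_i$ gives the \emph{source equation}
\begin{equation}\label{eq:source}
x_i=\frac{\sum_{j\in\mathcal N_i}W_{ij}x_j+\alpha\big(f_i''(\xi_i)\xi_i-f_i'(\xi_i)\big)}{1-W_{ii}+\alpha f_i''(\xi_i)} .
\end{equation}
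A \emph{gate} receives equations for distinct variables $(x_i)_{i\in X}$. It solves them for $x_X$ in terms of the other variables that occur, and outputs some of the resulting equations. A gate with one input is a relay. An input that violates the inequality in \eqref{eq:eq}, which can come only from the initial state, is first replaced by $x_i=0$.

A \emph{circuit} is an acyclic network of sources and gates. The source \eqref{eq:source} is located at agent $i$, each gate is located at an agent, and wires join equal or adjacent agents. Each agent $i$ has a \emph{final gate}, which outputs a constant equation for $x_i$. The \emph{load} is the largest number of reals that cross an edge in one direction. The \emph{depth} is one plus the largest number of edge crossings along a directed path. The circuits that we build depend only on $\G$ and are computed in advance.

\subsection{Asynchronous Elimination Newton}
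Algorithm \ref{alg} runs a circuit with no synchronization. A gradient iterate $y$ keeps the linearization points near $x^*$. The message size is the load plus one.

\begin{algorithm}
\caption{Asynchronous Elimination Newton}\label{alg}
\begin{algorithmic}[1]
\State Initialization: the values $x_i$, $y_i$ and all stored equations are arbitrary.
\For{each activation of an agent $i$}
\State $y_i\leftarrow y_i-\frac1{1+\alpha M}\big[(1-W_{ii})y_i-\sum_{j\in\mathcal N_i}W_{ij}y_j+\alpha f_i'(y_i)\big]$.
\State Let $\xi_i$ be the point of $[y_i-\frac m{2L},\,y_i+\frac m{2L}]$ nearest to $x_i$, and form \eqref{eq:source}.
\State Evaluate the gates located at $i$ in topological order, using the equations read from the neighbors.
\State Set $x_i$ to the value given by the final gate.
\State Send each neighbor $y_i$ and the equations on the wires that lead to it.
\EndFor
\end{algorithmic}
\end{algorithm}

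\section{Convergence Analysis}
Section \ref{sec:pre} collects known results. Sections \ref{sec:quad} and \ref{sec:up} analyze the algorithm and construct circuits. Sections \ref{sec:low} and \ref{sec:planar} prove the lower bound and the main theorem.

\subsection{Preliminaries}\label{sec:pre}
\begin{lemma}[\cite{ros}, see also \cite{jaffe}]\label{lem:ros}
If $X$ and $Y$ are irreducible complex affine varieties, every regular function without zeros on $X\times Y$ is the product of a function on $X$ and a function on $Y$.
\end{lemma}

\begin{lemma}\label{lem:graph}
(a) \cite{rs} For every $U\subseteq V$ there is a partition $V=A_0\cup X\cup B$ with $|X|\le w+1$ and no edge between $A_0$ and $B$, such that $A_0$ and $B$ each contain at most $2|U|/3$ vertices of $U$.

(b) \cite{rst} A planar graph with no $k\times k$ grid minor has treewidth at most $6k-5$.

(c) \cite{kor} For all $\Delta$ and $k$, every graph of maximum degree at most $\Delta$ and large enough treewidth has a $k\times k$ wall (a subdivided hexagonal grid), or the line graph of one, as an induced subgraph.
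\end{lemma}

The next lemma is the two-constants theorem \cite{nev}, applied along a chain of coordinate discs.

\begin{lemma}\label{lem:two}
Let $O$ be a connected Riemann surface, $I\subset O$ a nondegenerate compact arc, and $u_0\in O$. There is $\vartheta\in(0,1]$ such that every bounded holomorphic function $g$ on $O$ satisfies $|g(u_0)|\le(\sup_I|g|)^\vartheta(\sup_O|g|)^{1-\vartheta}$.
\end{lemma}

We also use two facts from \cite{bcr}. Semialgebraic functions of one variable are piecewise analytic and algebraic. Continuous semialgebraic functions on compact sets are H\"older continuous.

\subsection{Quadratic Convergence of the Algorithm}\label{sec:quad}
Call equation \eqref{eq:eq} \emph{$\epsilon$-accurate} if its right side is within $\epsilon$ of $x_i^*$ whenever $|x_j-x_j^*|\le\epsilon$ for all $j\in S$.

\begin{lemma}\label{lem:acc}
(a) If $|\xi_i-x_i^*|\le\delta$, the source equation is $\frac L{2m}\delta^2$-accurate.
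(b) The outputs of a gate are well defined and have the form \eqref{eq:eq}. If its inputs are $\epsilon$-accurate, so are its outputs.
\end{lemma}
\begin{proof}
(a) Put $\epsilon=L\delta^2/2m$. Since $\nabla F(x^*)=0$, the right side of \eqref{eq:source} minus $x_i^*$ equals
\[
\frac{\sum_{j\in\mathcal N_i}W_{ij}(x_j-x_j^*)+\alpha\big[f_i'(x_i^*)-f_i'(\xi_i)-f_i''(\xi_i)(x_i^*-\xi_i)\big]}{1-W_{ii}+\alpha f_i''(\xi_i)} .
\]
In absolute value, the sum is at most $(1-W_{ii})\epsilon$ and the bracket is at most $L\delta^2/2\le f_i''(\xi_i)\epsilon$.

(b) Write the inputs as $x_X=Px_X+Qx_O+p$, with $\rho=\|[P\ Q]\|_\infty<1$. For fixed $x_O$ the right side is a contraction, so the solution is unique. If $p=0$ and $\|x_O\|_\infty\le1$, then $\|x_X\|_\infty\le\rho\max(\|x_X\|_\infty,1)$, so $\|x_X\|_\infty\le\rho$. This is the inequality in \eqref{eq:eq}. If the inputs are $\epsilon$-accurate and $\|x_O-x_O^*\|_\infty\le\epsilon$, the contraction maps the cube $\|x_X-x_X^*\|_\infty\le\epsilon$ into itself. Its fixed point therefore lies in that cube.
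\end{proof}

\begin{theorem}\label{thm:quad}
Let Assumptions \ref{as:f} and \ref{as:t} hold, and run Algorithm \ref{alg} from any initial state with a circuit of depth $\Lambda$. Put
\[
k_0=\Big\lceil\frac{1+\alpha M}{\alpha m}\,\ln\max\Big\{1,\frac{2L}m\|y(0)-x^*\|_\infty\Big\}\Big\rceil .
\]
Then, for all $j\ge1$,
\[
\|x(t)-x^*\|_\infty\le\frac{2m}L\,2^{-2^j}\qquad\text{whenever }t\ge t_{k_0+j\Lambda}.
\]
Moreover, the sweep of the algorithm is regular and superlinear.
\end{theorem}
\begin{proof}
By the mean value theorem, the new error $y_i-x_i^*$ is a combination of the errors used in the update. The coefficients are nonnegative and their sum is at most $q=1-\alpha m/(1+\alpha M)$. By induction, all $y$-values held, read or written from time $t_k$ on have error at most $q^k\|y(0)-x^*\|_\infty$. From time $t_{k_0}$ on, the interval in the algorithm therefore contains $x_i^*$, and
\begin{equation}\label{eq:xi}
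|\xi_i-x_i^*|\le\min\{|x_i-x_i^*|,\ m/L\}.
\end{equation}

Suppose that all linearization points used from time $t_k$ on have error at most $\delta$, and put $\epsilon=L\delta^2/2m$. Define the level of a gate as the largest number of edge crossings on a path ending at it. A gate of level $l$ that is evaluated at time $t_{k+l}$ or later has $\epsilon$-accurate outputs. This follows from Lemma \ref{lem:acc} by induction in topological order: each input is computed in the same activation, or has level at most $l-1$ and was written at time $t_{k+l-1}$ or later. Hence $\|x(t)-x^*\|_\infty\le\epsilon$ for $t\ge t_{k+\Lambda}$. Starting from $\delta=m/L$ and using \eqref{eq:xi} repeatedly gives the stated rate.

For quadratic costs, \eqref{eq:source} does not depend on $\xi_i$. After $\Lambda$ sweeps, the stored equations and the estimates depend only on $\theta$, and the estimates equal $x^*$. The sweep acts on $y$ as an affine contraction, and all rules are rational near the fixed point. So the sweep is regular and superlinear.
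\end{proof}

\subsection{Circuits for Networks of Bounded Treewidth}\label{sec:up}
We use a rooted tree on $V$ that need not be a subgraph of $\G$. Let $D_v$ be the set of descendants of $v$, including $v$. For $D\subseteq V$, let $I(D)$ and $O(D)$ be the sets of ends of $\partial D$ inside and outside $D$.

\begin{lemma}\label{lem:tree}
Suppose that $|\partial D_v|\le k$ for all $v$, and that the tree edges can be routed along paths of $\G$ with at most $\gamma$ paths through each edge. Then there is a circuit of load at most $\gamma k(k+1)$.
\end{lemma}
\begin{proof}
Each child $u$ sends its parent $v$ equations for the variables in $I(D_u)$ in terms of $O(D_u)$. Together with the source at $v$, these form a system for $X_v=\{v\}\cup\bigcup_uI(D_u)$, which contains $I(D_v)$. Every other variable in the system lies in $O(D_v)$. One gate at $v$ solves it and sends the equations for $I(D_v)$ to the parent of $v$.

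A second gate at $v$ solves the same system together with constant equations for $O(D_v)$, which come from the parent. The root needs none. This gate outputs constant equations for $x_v$ and for each $O(D_u)\subseteq X_v\cup O(D_v)$. Relays carry all equations along the routes, and a route carries at most $k(k+1)$ reals in each direction.
\end{proof}

The task is to bound $k$ and $\gamma$ at the same time. We begin with graphs that resemble paths. A multigraph has \emph{cutwidth} at most $g$ if its vertices can be ordered so that at most $g$ edges cross each gap between consecutive vertices.

\begin{lemma}\label{lem:cw}
Let $Q$ be a connected multigraph of cutwidth at most $g$. There is a tree on its vertices such that each tree edge splits them into two sets joined by at most $3g$ edges of $Q$. The tree edges can be routed in $Q$ with at most $2g^2$ paths through each vertex.
\end{lemma}
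\begin{proof}
We maintain a partition of the order into intervals, initially singletons. A \emph{node} is a component of the subgraph induced by an interval. Each node carries a rooted tree on its vertices. For a gap between two intervals, count the nodes that contain a left end of an edge crossing the gap. This count lies between $1$ and $g$.

In one round we group the intervals into runs, from left to right. The next interval joins the current run unless two distinct nodes in one component of the run both have edges to it. In that case it starts a new run. The runs become the new intervals. The count of each surviving gap decreases, so one interval remains after at most $g$ rounds.

Consider the multigraph that a run induces on its nodes. Label each edge by the interval containing its right end, so that at most $g$ edges share a label. All edges of a cycle have the same label. To see this, delete from the cycle its nodes in the last interval that it visits. These nodes are pairwise nonadjacent, and by the grouping rule each remaining path is a single node.

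Choose a rooted spanning forest of this multigraph. For each forest edge, join the roots of the trees of its two nodes. The fundamental cut of a forest edge has a single label, and at most $2g$ edges leave the run. So each new set of descendants has at most $3g$ boundary edges. Later rounds attach trees only at roots, so they do not change the descendants of other vertices. Route each new tree edge inside its two nodes and across the forest edge. At most $2g$ edges leave a node, so a round adds at most $2g$ paths through each vertex.
\end{proof}

Put $\kappa=2\Delta(w+1)$.

\begin{lemma}\label{lem:hier}
The set $V$ can be split in two recursively, down to singletons, so that every set $S$ obtained is connected and has $|\partial S|\le\kappa$. We call these sets \emph{clusters}.
\end{lemma}
\begin{proof}
Take a rooted binary tree decomposition of width $w$ in which each vertex is assigned its own leaf, whose bag contains it. Let $Z_t$ be the set of vertices assigned to leaves below the tree node $t$. Each edge of $\partial Z_t$ has an end in the bag of $t$, so $|\partial Z_t|\le\kappa/2$. A component of $\G[Z_t]$ is a union of components belonging to the children of $t$. Assemble it by adding these one at a time while keeping the union connected. Each partial union has at most $\kappa$ boundary edges.
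\end{proof}

\begin{lemma}\label{lem:part}
Let $S$ be a cluster with $|S|\ge2$, and let $u,v\in S$. There is a partition of $S$ into at least two clusters with the following properties. The multigraph $Q$ obtained from $\G[S]$ by contracting the parts has cutwidth at most $4\kappa$, and it has two $u$--$v$ paths that share only singleton parts.
\end{lemma}
\begin{proof}
Call a cluster in $S$ \emph{blocking} if it meets every $u$--$v$ path of $\G[S]$. Starting from $S$, split blocking parts until all blocking parts are singletons. Then $\{u\}$ and $\{v\}$ are parts. Any part that lies on all $u$--$v$ paths of $Q$ is blocking, and hence is a singleton. Menger's theorem, with capacity $2$ on singletons and $1$ on the other parts, gives the two paths.

Let $X_1,\dots,X_r$ be the minimal blocking clusters, in the order in which a fixed $u$--$v$ path first meets them. They are disjoint, and each consists of one or two parts. We claim that for $i<j<l$, every path from $X_i$ to $X_l$ in $\G[S]$ meets $X_j$. The fixed path avoids $X_j$ until it reaches $X_i$. It also avoids $X_j$ after its last visit to $X_l$, since otherwise a shortcut through $X_j$ would avoid $X_l$. A path from $X_i$ to $X_l$ avoiding $X_j$ would thus give a $u$--$v$ walk avoiding $X_j$. This proves the claim.

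Assign each component $K$ of $\G[S]-\bigcup_iX_i$ to the least $i$ for which it is adjacent to $X_i$. By the claim, its neighbors in $S$ lie in $X_i\cup X_{i+1}$, where $X_{r+1}$ is omitted. The parent cluster of a part in $K$ is blocking and connected, so it contains $X_i$ or $X_{i+1}$.

Order the parts of $K$ by the smallest cluster that contains the part and $X_i$. Ties occur only inside the largest cluster that contains $X_{i+1}$ but not $X_i$. Break them by the smallest cluster that contains the part and $X_{i+1}$. Every initial segment is then the intersection of $K$ with a union of at most two clusters. Hence at most $2\kappa$ edges within $K$ cross any gap.

Now list $X_1$, then the components assigned to $1$ one after another, then $X_2$, and so on. A gap inside $X_i$ is crossed only by edges incident with its two parts, and there are at most $2\kappa$ of these. Any other gap is crossed only by edges within one component and by edges of $\partial X_i\cup\partial X_{i+1}$ for one $i$. These number at most $4\kappa$.
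\end{proof}

\begin{theorem}\label{thm:circ}
Every connected graph has a circuit of load $O((\Delta w)^6)$.
\end{theorem}
\begin{proof}
Fix a vertex $o$. The \emph{terminals} of a cluster $S$ are the vertices of $I(S)$, together with $o$ if $o\in S$. A \emph{request} is an ordered pair of terminals, possibly equal. Put $R=64\kappa^2(\kappa+1)^2$. We prove the following statement by induction on $|S|$.

\emph{Given a terminal $\rho$ of $S$ and a list of at most $R$ requests, there is a tree on $S$ rooted at $\rho$ with $|\partial D_v|\le13\kappa$ for all $v$. Its edges and the requests can be routed in $\G[S]$ with at most $R+32\kappa^2$ paths through each edge.}

The statement is trivial for singletons. Otherwise, pad the list to exactly $R$ requests. Some request $(u,v)$ then occurs at least $64\kappa^2$ times. Apply Lemma \ref{lem:part} to $u,v$, and apply Lemma \ref{lem:cw} to the resulting $Q$. This gives a tree $\tau$ on the parts, with at most $32\kappa^2$ routes through each part. Route $32\kappa^2$ copies of $(u,v)$ along each of the two paths of Lemma \ref{lem:part}, and route the other requests along any paths of $Q$. A part that is not a singleton misses one of the two paths. It therefore lies on at most $(R-32\kappa^2)+32\kappa^2=R$ paths in all.

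Choose a terminal of each part as its root, taking $\rho$ in the part that contains it. Join these roots as in $\tau$. Each path that visits a part creates one request between terminals of that part, so the induction hypothesis applies to every part. An edge between parts carries at most $R+32\kappa^2$ paths. The descendants of the root of a part form $S$ or one side of an edge of $\tau$, so they have at most $12\kappa+\kappa$ boundary edges. This completes the induction.

Take $S=V$ and apply Lemma \ref{lem:tree} with $k=13\kappa$ and $\gamma=O(\kappa^4)$.
\end{proof}

\subsection{Traffic Needed for Superlinear Convergence}\label{sec:low}
Fix a partition $V=A\cup B$. Write $a=h_A$, $b=h_B$ and $p(a,b)=\det H$. Then
\begin{equation}\label{eq:mixed}
\partial_a\partial_b\log p=-\alpha^2\,(H^{-1}\circ H^{-1})_{AB}.
\end{equation}
Let $r(A)$ be the largest rank of $(H^{-1}\circ H^{-1})_{AB}$ over all $h\in\R^n$ for which $H$ is invertible. Its minors are rational in $h$, so this rank is attained on a dense open subset of $\R^n$.

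We need three lemmas. The first shows that nonlinear terms cannot hide a linear mode.

\begin{lemma}\label{lem:dyn}
Let $\Psi$ be $C^1$ near its fixed point $0\in\R^N$, with Jacobian $J$ of spectral radius less than $1$. Let $\phi$ be a linear functional with $\phi J^N\ne0$. There is $\eta>0$ such that almost every $z$ near $0$ satisfies $|\phi(\Psi^tz)|\ge\eta^t$ for all large $t$.
\end{lemma}
\begin{proof}
Write $\R^N=E_1\oplus E_0$, where $E_1$ is the range and $E_0$ the kernel of $J^N$. Then $J$ is invertible on $E_1$ and nilpotent on $E_0$. Choose norms and constants $\sigma>0$ and $\rho<1$ with $4\sigma|u|\le|Ju|\le\rho|u|$ on $E_1$ and $|Jv|\le\sigma|v|$ on $E_0$. Put $|u+v|=|u|+|v|$. Choose a unit vector $e\in E_1$ with $\phi(e)\ne0$, and $\chi\in(0,1)$ with $\chi\|\phi\|\le|\phi(e)|/2$.

On a small closed ball $U$, the map $\Psi-J$ has Lipschitz constant at most $\min(\chi\sigma/2,1-\rho)$, so $\Psi(U)\subseteq U$. Suppose that two points of $U$ differ by $u+v$ with $|v|\le\chi|u|$. Their images differ by $\bar u+\bar v$, where
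\begin{equation}\label{eq:cone}
|\bar u|\ge3\sigma|u|,\qquad|\bar v|\le2\chi\sigma|u|\le\chi|\bar u|.
\end{equation}

Fix a slice $S$ of $U$ parallel to $E_1$, and let $g_t:S\to E_1$ be the $E_1$-component of $\Psi^t$. By \eqref{eq:cone}, $g_t$ is injective and its inverse is $(3\sigma)^{-t}$-Lipschitz. Put $S_t=\{z\in S:|\phi(\Psi^tz)|\le\eta^t\}$. If two points of $g_t(S_t)$ differ by $\lambda e$, then \eqref{eq:cone} and the choice of $\chi$ give $|\lambda\phi(e)|/2\le2\eta^t$.

By Fubini's theorem, the volume of $g_t(S_t)$ is at most a constant times $\eta^t$. The volume of $S_t$ is then at most a constant times $\eta^t(3\sigma)^{-t\dim E_1}$. This is summable for $\eta=\frac12(3\sigma)^{\dim E_1}$. By the Borel--Cantelli lemma, almost every point of each slice lies in only finitely many $S_t$.
\end{proof}

The second lemma finds a large product set of data on which each side, at rest, sees nothing of the other side's data.

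\begin{lemma}\label{lem:rect}
Consider a regular iteration and a nonempty open set $\mathcal D'\subseteq\mathcal D$. There are a vector $c$ and $C^1$ submanifolds $R_A\subset\R^A$ and $R_B\subset\R^B$, with $R_A\times R_B\times\{c\}\subset\mathcal D'$, such that:

(a) the codimensions of $R_A$ and $R_B$ sum to at most $\beta(A)$;

(b) for $(a,b)\in R_A\times R_B$, in the run from $z^*(a,b,c)$, the arguments of the rules in $A$ depend only on $a$, and those of the rules in $B$ depend only on $b$.
\end{lemma}
\begin{proof}
By the implicit function theorem, $z^*$ is $C^1$ and is locally the only fixed point in $\Z$. Let $\mu(z,\theta)\in\R^{\beta_1}$ list the reals that $B$ reads from $A$ in one iteration. Let $\nu(z,\theta)\in\R^{\beta_2}$ list those that $A$ reads from $B$, so that $\beta_1+\beta_2=\beta(A)$. A star denotes the value at $z^*(\theta)$. The new state of $B$ has the form $P(z_B,\mu,b,c_B)$, with $P$ of class $C^1$.

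We claim that $\partial_a(z_B^*,\mu^*)$ has rank at most $\beta_1$. The columns of $\partial_a\Psi$ lie in $\Z_0$. For $\lambda$ near $1$ we can therefore put
\[
\dot z=(\lambda I-J)^{-1}\partial_a\Psi,\qquad\dot\mu=\partial_z\mu\,\dot z+\partial_a\mu .
\]
The chain rule gives $(\lambda I-\partial_{z_B}P)\dot z_B=\partial_\mu P\,\dot\mu$. For all but finitely many $\lambda$, the rows of $\dot z_B$ are thus combinations of the $\beta_1$ rows of $\dot\mu$. As $\lambda\to1$, the pair $(\dot z_B,\dot\mu)$ tends to $\partial_a(z_B^*,\mu^*)$, which proves the claim. In the same way, $\partial_b(z_A^*,\nu^*)$ has rank at most $\beta_2$.

Choose $(a^0,b^0,c)\in\mathcal D'$ near which both ranks are constant, and drop $c$ from the notation. A superscript $0$ denotes values at this point. Let $R_A$ be the set of $a$ in a small ball around $a^0$ with $(z_B^*,\mu^*)(a,b^0)=(z_B^0,\mu^0)$. Define $R_B$ symmetrically. The constant rank theorem gives (a).

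Let $a\in R_A$. In the run at $(a,b^0)$, side $B$ has the same state, data and incoming reals as at $(a^0,b^0)$, so it sends $\nu^0$. Thus side $A$, with data $a$ and state $z_A^*(a,b^0)$, sends $\mu^0$ and returns to its state when it receives $\nu^0$. The symmetric statement holds for $b\in R_B$. Consider the state
\[
\big(z_A^*(a,b^0),z_B^*(a^0,b)\big)=z^*(a,b^0)+z^*(a^0,b)-z^0\in\Z .
\]
By induction on the steps, the run from this state with data $(a,b)$ exchanges $\mu^0$ and $\nu^0$, and returns to the same state. By local uniqueness, this state is $z^*(a,b)$. This proves (b).
\end{proof}

Call a function on $R_A\times R_B$ \emph{separable} if it is a finite sum of products $u(a)v(b)$. The separable functions form a ring.

\begin{lemma}\label{lem:sep}
Let $p$ be a real polynomial that is positive on a product $R_A\times R_B$ of $C^1$ submanifolds. If $1/p$ is separable there, then at some point the bilinear form $\partial_a\partial_b\log p$ vanishes on the product of the two tangent spaces.
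\end{lemma}
\begin{proof}
Replace $R_A$ by a nonempty relatively open subset whose complex Zariski closure $X$ is minimal. Then $X$ is irreducible: if $X=X_1\cup X_2$ with proper closed subsets, then $R_A\setminus X_1$ would be nonempty and open, with closure in $X_2$. Shrink $R_B$ in the same way, and let $Y$ be its closure.

The kernel $1/p(a,b)$ has finite rank. Choose points $a_k$ and $b_l$ that index a nonsingular submatrix of that rank. Then, for some constants $\gamma_{kl}$,
\[
\frac1{p(a,b)}=\sum_{k,l}\frac{\gamma_{kl}}{p(a,b_l)\,p(a_k,b)} .
\]
Put $u=\prod_lp(\cdot,b_l)$ and $v=\prod_kp(a_k,\cdot)$. Clearing denominators gives $u(a)v(b)=p(a,b)q(a,b)$ on $R_A\times R_B$ for a polynomial $q$. This identity extends to $X\times Y$.

So $p$ has no zero on the product of the irreducible affine varieties $X\cap\{u\ne0\}$ and $Y\cap\{v\ne0\}$, which contain $R_A$ and $R_B$. By Lemma \ref{lem:ros}, $\log p$ is a function of $a$ plus a function of $b$ on $R_A\times R_B$. Differentiating once along each factor proves the lemma.
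\end{proof}

\begin{theorem}\label{thm:cut}
Every regular superlinear iteration satisfies $\beta(A)\ge r(A)$ for all $A$. More precisely, suppose that a regular iteration has $\beta(A)<r(A)$ for some $A$. Then for each $\theta$ in a dense open subset of $\mathcal D$ there is $\eta>0$ such that, from almost every initial state in $\Z$ near $z^*(\theta)$,
\[
\|x(t)-x^*\|\ge\eta^t\qquad\text{for all large }t .
\]
\end{theorem}
\begin{proof}
Let $N=\dim\Z$. By Lemma \ref{lem:dyn}, it suffices to show that the relatively closed set $\{\theta\in\mathcal D:CJ^N=0\}$ has empty interior. Suppose that it contains a nonempty open set $\mathcal D'$. We may assume that \eqref{eq:mixed} has rank $r(A)$ throughout $\mathcal D'$.

Differentiate $z^*=\Psi(z^*,\theta)$ with respect to $c$. This gives $\partial_cz^*=J\partial_cz^*+\partial_c\Psi$, and so on $\mathcal D'$
\[
\alpha H^{-1}=C\partial_cz^*=\sum_{t=0}^{N-1}CJ^t\partial_c\Psi .
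\]
Restrict this identity to the product set of Lemma \ref{lem:rect}. Each partial derivative of each rule depends there on $a$ alone or on $b$ alone. By the chain rule, the entries of $H^{-1}$ are separable, and hence so is $1/p=\det H^{-1}$. By Lemma \ref{lem:sep}, the form \eqref{eq:mixed} vanishes at some point on a product of subspaces whose codimensions sum to at most $\beta(A)$. Its rank at that point is at most $\beta(A)$, a contradiction.
\end{proof}

A totally asynchronous method must handle repeated sweeps, so Theorem \ref{thm:cut} applies to it. One might still hope to gain from a random or specially chosen order of activation. The next theorem rules out a superlinear guarantee for any order when the rules are semialgebraic. Such rules include all those built from arithmetic operations, roots and comparisons.

\begin{theorem}\label{thm:all}
Consider an asynchronous method of message size $s$ whose sweep is regular and whose rules are semialgebraic in the state, messages and data. Suppose that $2s|\partial A|<r(A)$ for some $A$. For each $\delta>0$ there is $\eta>0$ with the following property. For every $t\ge1$ and every sequence of $t$ activations without delays, there are $\theta\in\mathcal D$ and an initial state in $\Z$ within $\delta$ of $z^*(\theta)$ for which $\|x(t)-x^*\|\ge\eta^t$.
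\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:rect} to the sweep, on an open set where \eqref{eq:mixed} has rank $r(A)$. The map $z^*$ is locally semialgebraic, and so are $R_A$ and $R_B$. Since $r(A)>\beta(A)$, the form \eqref{eq:mixed} does not vanish on their tangent spaces. Hence there are short semialgebraic $C^1$ arcs in $R_A$ and $R_B$ on whose product the mixed derivative of $\log p$ is nowhere zero.

Let $u$ list $a$ and all first partial derivatives, at the fixed point, of the rules in $A$. Define $v$ likewise for $B$. After passing to compact subarcs, $u$ and $v$ trace analytic arcs $I_X$ and $I_Y$ in the smooth loci $X$ and $Y$ of two irreducible complex affine curves. Both $X$ and $Y$ are connected Riemann surfaces. The function $p$ is not a product on $X\times Y$, so by Lemma \ref{lem:ros} it has a zero $(u_0,v_0)$ there. Fix relatively compact domains $O_X\supset I_X\cup\{u_0\}$ in $X$ and $O_Y\supset I_Y\cup\{v_0\}$ in $Y$. Below, $K\ge1$ denotes constants that do not depend on $t$ or on the sequence.

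Let $\Psi_t$ be the map defined by the sequence. A sweep updates each agent once, so every single activation fixes $z^*$. Differentiating $z^*=\Psi_t(z^*,\theta)$ gives
\begin{equation}\label{eq:seq}
\alpha H^{-1}=C\,\partial_z\Psi_t\,\partial_cz^*+C\,\partial_c\Psi_t .
\end{equation}
By the chain rule, $\Phi=1-p\det(\alpha^{-1}C\partial_c\Psi_t)$ is a polynomial in $(u,v)$, with $|\Phi|\le K^t$ on $O_X\times O_Y$. Also $\Phi(u_0,v_0)=1$. Lemma \ref{lem:two}, applied in each variable, gives a point of $I_X\times I_Y$ at which $|\Phi|\ge K^{-t}$. By \eqref{eq:seq}, on the arcs
\[
\Phi=1-\det\big(I-\alpha^{-1}HC\,\partial_z\Psi_t\,\partial_cz^*\big).
\]
So at that point the norm of $C\partial_z\Psi_t$ on $\Z_0$ is at least $\eta_0^t$, for a constant $\eta_0>0$.

The derivatives of the rules are H\"older continuous near the arcs, with some exponent $\gamma\in(0,1]$. Induction on $t$ gives
\[
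\|\Psi_t(z^*+e)-z^*-\partial_z\Psi_t\,e\|\le K^t\|e\|^{1+\gamma}\qquad\text{for }\|e\|\le K^{-t}.
\]
Choose $0<\eta_1\le\min(\delta,1/K)$ with $K\eta_1^\gamma\le\eta_0/2$. Take $e\in\Z_0$ of length $\eta_1^t$, in a direction that attains the norm of $C\partial_z\Psi_t$. The error after $t$ activations is then at least $\frac12(\eta_0\eta_1)^t$.
\end{proof}

\subsection{Planar Networks and the Treewidth Characterization}\label{sec:planar}
The rank of $(H^{-1})_{AB}$ is at most $|\partial A|$. We now show that $r(A)$ can be of the order of $|\partial A|^2$.

\begin{lemma}\label{lem:rank}
Let $\mathcal F$ be the grid with $2\ell-1$ rows and $2\ell+1$ columns. Suppose that $\G$ has disjoint connected sets $S_u$ and $S_e$, indexed by the vertices and edges of $\mathcal F$, and that two of them are adjacent exactly when they are $S_u$ and $S_e$ with $u\in e$. Suppose also that $S_u$ meets $A$ for every $u$ in the first $\ell$ columns, and meets $B$ for every $u$ in the last $\ell$ columns. Then $r(A)\ge\ell^2$.
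\end{lemma}
\begin{proof}
In the definition of $r(A)$ the diagonal of $H$ is arbitrary. Rank does not increase under taking submatrices, scalar multiples or limits. By sending the other diagonal entries to infinity, we may assume that the given sets cover $V$.

Set the diagonal of $H$ on $S_e$ to a number $\tau_e>1$. The block $H_{S_eS_e}$ then has an entrywise positive inverse, which tends to zero as $\tau_e\to\infty$. Let $\tilde H$ be the Schur complement of $H$ on $\bigcup_uS_u$, so that $\tilde H^{-1}$ is a principal submatrix of $H^{-1}$. For $e=uv$, the block $\tilde H_{S_uS_v}$ is nonpositive and nonzero. Given a small $\epsilon>0$, choose $\tau_e$ so that its entries sum to $-\epsilon$. Then choose the diagonal on each $S_u$ so that the corresponding rows of $\tilde H$ sum to $\epsilon/|S_u|$.

Let $\Pi$ be the matrix whose columns are the indicators of the sets $S_u$. We have $\tilde H=\mathcal L_\epsilon+\epsilon E_\epsilon$, where $\mathcal L_\epsilon$ is the Laplacian of the weights within the sets $S_u$. These weights are at least those of $W$. So $\mathcal L_\epsilon$ vanishes on the range of $\Pi$ and is uniformly positive definite on its orthogonal complement. The matrix $E_\epsilon$ is bounded, and $\Pi'E_\epsilon\Pi=\mathsf M$, where $\mathsf M$ is the identity plus the Laplacian of $\mathcal F$. Block inversion gives
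\[
\epsilon\tilde H^{-1}\to\Pi\Gamma\Pi'\quad\text{as }\epsilon\to0,\qquad\Gamma=\mathsf M^{-1}.
\]
Hence $r(A)$ is at least the rank of $(\Gamma\circ\Gamma)_{P\bar P}$, where $P$ and $\bar P$ consist of the first and last $\ell$ columns of $\mathcal F$.

Identify $\bar P$ with $P$ by reflection. Let $O$ be the middle column, and put $U=-\mathsf M_{PP}^{-1}\mathsf M_{PO}$. Since $O$ separates the two sides, $\Gamma_{P\bar P}=U\Gamma_{O\bar P}$ and $\Gamma_{\bar PO}=U\Gamma_{OO}$. So $\Gamma_{P\bar P}=\sum_j\zeta_j\zeta_j'$, where the $\zeta_j$ are the columns of $U\Gamma_{OO}^{1/2}$. Its entrywise square is $\sum_{j,l}(\zeta_j\circ\zeta_l)(\zeta_j\circ\zeta_l)'$. The range of this matrix contains every entrywise product of two vectors in the range of $U$.

The range of $U$ consists of the restrictions to $P$ of the functions $\psi$ on $P\cup O$ with $\mathsf M\psi=0$ on $P$. The equation at row $i$ and column $j$ determines $\psi(i,j+1)$, so $\psi$ can be prescribed freely on the first column. Let $\psi_q$ be the solution whose first column is the indicator of row $q$. By induction on $j$,
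\[
\psi_q(i,j)=0\ \text{ if }|i-q|>j-1,\qquad\psi_q(i,j)=(-1)^{j-1}\ \text{ if }|i-q|=j-1 .
\]
Let $1\le j\le\ell$ and $j\le i\le2\ell-j$. The product $\psi_{i-j+1}\circ\psi_{i+j-1}$ vanishes before column $j$, and in column $j$ it is nonzero exactly at row $i$. These products are therefore linearly independent. Their number is $\sum_{j=1}^\ell(2\ell-2j+1)=\ell^2$.
\end{proof}

\begin{lemma}\label{lem:planar}
If $\G$ is planar, there is a set $A$ with $|\partial A|\le\Delta(w+1)$ and $r(A)=\Omega(w^2)$.
\end{lemma}
\begin{proof}
For $h>0$ all entries of $H^{-1}$ are positive, so any single vertex has $r\ge1$. We may thus assume that $w$ is large. Take a grid minor from Lemma \ref{lem:graph}(b), and discard its outer cycle. This leaves a $k\times k$ array of disjoint connected sets, called \emph{cells}, with $w+1\le7k$. A grid is a subdivision of a $3$-connected graph, so by Whitney's theorem its faces are the same in every planar embedding. Two cells can therefore be adjacent only if their row indices and their column indices each differ by at most $1$.

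Apply Lemma \ref{lem:graph}(a) to a set with one vertex from each cell, and put $A=A_0\cup X$. Then $|\partial A|\le\Delta(w+1)$. Color a cell red if it lies in $A_0$, and blue if it lies in $B$. At most $7k$ cells are uncolored, each color has at most $2k^2/3$ cells, and adjacent colored cells have the same color.

Put $q=10^4$, and take a $q\times q$ array of square blocks of side $\sigma=\lfloor k/q\rfloor$. Call a block \emph{good} if it has at most $\sigma/4$ uncolored cells. All but at most $29q$ blocks are good. In a good block, at least $3\sigma/4$ rows and $3\sigma/4$ columns are fully colored. They cross one another and so share one color, which we give to the block.

Each color has at most $\frac89(k/\sigma)^2\le0.89q^2$ blocks, and hence each has at least $q^2/10$. So at least $q/10$ rows of blocks contain a red block, and at least $q/10$ columns of blocks contain a blue one. Since $q^2/100>29q$, one of their intersections is good. Thus some red block and some blue block lie in a common row or column of blocks. By symmetry, assume that they share a row, with the red block on the left.

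At least $\sigma/2$ rows of cells are fully colored in both blocks. Put $\ell=\lfloor\sigma/20\rfloor$. Select $2\ell-1$ of these rows, $\ell$ columns of the red block and $\ell+1$ columns of the blue block, with any two selected rows or columns at least $4$ apart. They form a subdivision of $\mathcal F$. Let $S_u$ be the union of the cell at the crossing $u$ and its neighboring cells in the subdivision. Let $S_e$ be the union of the remaining cells along $e$. These sets satisfy the hypotheses of Lemma \ref{lem:rank}, so $r(A)\ge\ell^2$.
\end{proof}

\begin{theorem}\label{thm:main}
(a) Every connected network has $s^*(\G)=O((\Delta w)^6)$. Algorithm \ref{alg} attains this message size, with the global quadratic rate of Theorem \ref{thm:quad} under total asynchrony.

(b) On a planar network, every regular superlinear iteration sends $\Omega(w/\Delta)$ reals over some edge. In particular, $s^*(\G)=\Omega(w/\Delta)$.

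(c) Let $\mathcal C$ be a class of graphs of bounded maximum degree that is closed under deleting vertices. Then $s^*$ is bounded on the connected graphs of $\mathcal C$ if and only if $\mathcal C$ has bounded treewidth.
\end{theorem}
\begin{proof}
Part (a) follows from Theorems \ref{thm:quad} and \ref{thm:circ}. Part (b) follows from Theorem \ref{thm:cut} and Lemma \ref{lem:planar}. In (c), bounded treewidth suffices by (a). If the treewidth is unbounded, then by Lemma \ref{lem:graph}(c) the class contains arbitrarily large walls or line graphs of walls. These graphs are connected and planar, with degree at most $4$ and unbounded treewidth. By (b), $s^*$ is unbounded.
\end{proof}

\section{Examples}
On a tree of any degree, Lemma \ref{lem:tree} applies with $k=\gamma=1$. Messages of three reals then suffice, and the depth is proportional to the diameter. On grids we can match the lower bound, by running nested dissection \cite{george} on systolic arrays \cite{gk}.

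\begin{corollary}[Grids]
For the $k\times k$ grid, $s^*(\G)=\Theta(k)=\Theta(\sqrt n)$. The upper bound is attained by a circuit of depth $O(k)$.
\end{corollary}
\begin{proof}
The treewidth is $k$, so Theorem \ref{thm:main}(b) gives the lower bound. For the upper bound, halve the grid recursively, always dividing a longer side. All blocks have aspect ratio at most $3$. For each block $D$, every agent $i\in I(D)$ will hold an equation for $x_i$ in terms of $O(D)$. For a singleton this is the source equation.

Let $D$ have longer side $\sigma$ and halves $D_1,D_2$. Number the variables of $X=I(D_1)\cup I(D_2)$ from $1$ to $N$, where $N=O(\sigma)$. Spread an $N\times N$ array evenly over $D$. Equation $i$ travels along row $i$ of the array. When it reaches column $i$, a copy is sent along that column in both directions. At column $j\ne i$, a gate solves it together with the copy of equation $j$ and passes on the equation for $x_i$. After column $j$, no right side contains any of the first $j$ variables. At the end, all equations are in terms of $O(D)$, and they return to their holders.

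The holders lie on at most eight lines of the grid. A holder on a horizontal line reaches its array row along its own column. A holder $i$ on a vertical line follows its own row to array column $i$, and then follows that column. Each edge thus carries $O(1)$ equations of $O(\sigma)$ reals. A directed path that moves to an earlier array row is never copied along a column again, so this stage has depth $O(\sigma)$.

We next process the blocks from the largest to the smallest. Constant equations for $O(D)$ are gathered and broadcast along a spanning tree of $D$ of depth $O(\sigma)$. Each agent of $X\setminus I(D)$ substitutes them into its equation, and this is its final gate. Every agent obtains a final gate in exactly one block, and the agents of $O(D)$ do so in blocks that strictly contain $D$. The circuit is therefore acyclic. Each edge is used by at most two blocks per level, and the sides decrease geometrically. So the load and the depth are $O(k)$.
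\end{proof}

The lower bound also applies to the consensus problem without a penalty. There it shows that as many reals as a Hessian has distinct entries must cross every cut.

\begin{corollary}[Exact Consensus]
Suppose that each agent estimates the minimizer of $\sum_i(\frac12y'Q_iy-c_i'y)$ over $y\in\R^d$. Let the data $(Q_i,c_i)_i$ range over an open set of positive definite matrices and vectors. Then every regular superlinear iteration has traffic at least $d(d+1)/2$ across every cut.
\end{corollary}
\begin{proof}
Put $H=\sum_iQ_i$, $a=(Q_i)_{i\in A}$ and $b=(Q_i)_{i\in B}$. The derivative of the minimizer with respect to $c_1$ is $H^{-1}$, and $\det H$ is a polynomial in $(a,b)$. These are the only properties of the problem used in the proof of Theorem \ref{thm:cut}. For $i\in A$ and $j\in B$, the mixed derivative of $\log\det H$ is $-\mathrm{tr}(H^{-1}\dot Q_iH^{-1}\dot Q_j)$. This form is nondegenerate on symmetric matrices, so its rank is $d(d+1)/2$.
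\end{proof}

For two agents this bound is tight up to an additive $2d$, since one agent can send its gradient and Hessian and receive the Newton iterate.

\section{Conclusion}
Among classes of bounded degree networks that are closed under removing agents, regular methods achieve superlinear convergence with bounded messages exactly when the treewidth is bounded. On large grids, no choice of splitting, constant stepsize or auxiliary variables can give a regular network Newton method with messages of constant size an asymptotically superlinear rate.

The lower bounds rely on regularity. Secant updates and adaptive compression, as in \cite{soori,zyb}, are not differentiable at the solution and are not covered. Agents with counters can also spread a long message over many activations. For such a method, Theorem \ref{thm:cut} bounds the traffic of a full period, provided that the period is a regular iteration. We leave open the exact order of $s^*$ on general planar networks of bounded degree, which lies between $w$ and $w^6$. We also do not know whether $s^*$ is large on every individual bounded degree network of large treewidth, such as an expander.

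\end{document}
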